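# Summary Statistic Privacy Without a Prior: Hiding One Statistic Costs as Much as Hiding Them All

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summary statistic privacy aims to hide one function of a data distribution with much less distortion than is needed to hide the whole distribution. We show that this saving essentially disappears when the attacker's prior is unknown. Suppose a mechanism keeps the attacker's success probability below 99% on every prior for which a prior-aware mechanism of distortion $\Delta$ can keep it below $T$. We convert it into a mechanism with essentially the same distortion that is Hellinger differentially private for the entire distribution, at a radius of order $\Delta/\ln(1/T)$. This holds for every distortion metric and every sufficiently variable secret. It has no dependence on dimension, and the logarithmic loss is optimal. For normed parameter spaces we obtain standard $(\varepsilon,\delta)$-differential privacy. We then determine the price of an unknown prior under Wasserstein-1 distortion. For linear parametric families and fixed $T$, correlated Gaussian noise is order-optimal, while deterministic mechanisms fail completely in high dimension. For arbitrary distributions on $[0,1]^p$, the optimal distortion for hiding the mean has order $(\Delta/\ln(1/T))^{1/(p+1)}$.

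## I. Introduction

A data holder may want to share data while hiding an aggregate quantity, such as a mean or a quantile. Lin, Wang, Sekar and Fanti [1] formalized this problem as *summary statistic privacy*. They measure privacy by the probability that an attacker guesses the secret, and utility by the worst-case Wasserstein-1 distance between the original and released distributions. For several families with uniform priors, they show that deterministic quantization is nearly optimal.

The appeal of this framework is that it protects only what is secret. Differential privacy (DP), applied to distributions, makes all nearby distributions hard to distinguish. That seems wasteful when only one number matters.

However, the guarantees of [1] depend on the attacker's prior, which a data holder rarely knows. That paper leaves open how to remove this dependence, when DP mechanisms are competitive, and how to handle many secrets, many releases and high dimension. Later work proposed a prior-independent metric that remains specific to the secret, again with the aim of adding less noise [2].

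We ask the question behind this line of work: *without knowledge of the prior, is one statistic any cheaper to hide than the whole distribution?* We show that the only saving is a factor $\ln(1/T)$ in the protected radius. This remains true when the mechanism is required to give only a very weak guarantee, and only on priors for which protection is possible.

### A. Contributions

- **General equivalence (§IV):** In any separable metric space, weak prior-free protection of one secret can be boosted to Hellinger DP (Theorem 1). The boosted mechanism protects all secrets under all priors, and it composes. We show that the quantitative losses are unavoidable.

- **Mechanism design (§V):** In any norm, the conclusion strengthens to $(\varepsilon,\delta)$-DP, at a cost logarithmic in $1/\delta$ (Theorem 2). For linear families under Wasserstein-1 distance, we characterize the optimal distortion by a Gaussian quantity (Theorem 3). Deterministic mechanisms fail once the dimension reaches about $1/T$ (Theorem 4).

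- **Case studies (§VI):** An unknown prior multiplies the distortion of a $q$-parameter linear family by a factor of order between $\sqrt q$ and $q$. For nonparametric data it changes the exponent of $\Delta$, and we find the sharp rate in both $\Delta$ and $T$ (Theorem 5).

## II. Related Work

### A. Indistinguishability-Based Approaches

**Differential privacy** [3] was extended to general metrics in [4], and its Hellinger variant is studied in [5]. Boedihardjo, Strohmer and Vershynin [6] analyze the optimal accuracy of pure metric DP, including on Wasserstein space. The upper bound in Theorem 5 is of this known type. Our contribution there is a matching lower bound for mechanisms that satisfy no form of DP.

**Optimality of Gaussian noise** is proved by Nikolov and Tang [7] for unbiased $(\varepsilon,\delta)$-DP mean estimators with small $\delta$ and $\ell_p$ error, $p\ge2$. Theorem 3 uses an analogous optimization over covariances. It concerns $L_1$ error and assumes neither unbiasedness nor DP.

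### B. Information-Theoretic Approaches

**Statistic maximal leakage** [2] is the logarithm of the largest factor, over all priors, by which a release increases the chance of guessing a given secret. It composes, and [2] analyzes it for quantization and randomized response. Theorem 1 applies to any mechanism with a sufficiently small leakage of this kind.

**Reconstruction robustness** follows from DP [8], including at a restricted radius [9]. Proposition 1 is a version of this known implication. Balle, Cherubin and Hayes [8] also give a converse, in which guarantees for two-point priors imply that the same mechanism is DP. Our hypothesis gives no two-point guarantee, so we must construct a different mechanism.

**No-free-lunch theorems** [10], [11] show that useful releases cannot prevent disclosure under all priors. We exempt the priors on which a prior-aware mechanism also fails. The problem then becomes solvable, and we determine its cost.

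### C. Techniques

The closest analogue of Theorem 1 that we know is the reduction from sparse covers to padded decompositions of Conroy and Filtser [12], which also loses a logarithm. Their hypothesis bounds the multiplicity of a cover. Ours allows a mechanism to reveal its input exactly most of the time. Our proof uses classical maximum-margin duality, together with an exponential discount like that of smooth sensitivity [13]. Other borrowed tools are credited where they are used.

## III. Problem Formulation

**Notation.** $B(x,r)$ is a closed ball. The letters $c,C$ denote positive universal constants whose values may change. For probability measures $P,Q$, we write $\mathrm{TV}(P,Q)$ for total variation distance and
$$H(P,Q)=1-\int\sqrt{dP\,dQ}.$$
We use the standard facts $\mathrm{TV}\le\sqrt{2H}$ and $H(P^{\otimes n},Q^{\otimes n})\le nH(P,Q)$.

**Original data and secret.** The data distribution is a point $\theta$ of a separable metric space $(\Theta,d)$. The secret is a Borel map $g$ from $\Theta$ to another separable metric space, so it may be vector-valued. A guess is correct if it lies within a tolerance $\tau\ge0$ of $g(\theta)$.

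**Data release mechanism.** A mechanism $M$ is a Markov kernel with outputs in $\Theta$. It has *distortion* at most $D$ if $M(\theta)$ is concentrated on $B(\theta,D)$ for every input $\theta$.

**Privacy metric.** As in [1], $\Pi(M,\pi)$ is the largest probability of a correct guess from the output of $M$ when $\theta\sim\pi$. The best privacy available to a data holder who knows $\pi$ is
$$\Pi^*(\pi,\Delta)=\inf\{\Pi(M,\pi): M\text{ has distortion at most }\Delta\}.$$

**Differential privacy.** $M$ is *$(\varepsilon,\delta)$-DP at radius $r$* if $M(x)(S)\le e^\varepsilon M(x')(S)+\delta$ for all events $S$ whenever $d(x,x')\le r$. It is *$a$-Hellinger DP at radius $r$* if $H(M(x),M(x'))\le a$ for all such pairs.

**Formulation.** Fix $\Delta>0$ and $T,\eta\in(0,1)$, and put
$$m=\lceil 1/T\rceil,\qquad L=\ln(16m/\eta).$$
We call $M$ *$(\Delta,T,\eta)$-prior-free* if, for every prior $\pi$,
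$$\Pi^*(\pi,\Delta)\le T\quad\Longrightarrow\quad \Pi(M,\pi)\le1-\eta .$$
The mechanism may depend on the secret and the tolerance. Let $D^*(\Delta,T)$ be the infimum of the distortions of $(\Delta,T,\frac12)$-prior-free mechanisms.

This requirement is weak. On the real line, a quantizer with bins of length $3\Delta$ satisfies $\Pi(M,\pi)\le2\Pi^*(\pi,\Delta)$, because a $\Delta$-ball meets at most two bins. Yet it perfectly distinguishes arbitrarily close inputs on opposite sides of a bin boundary.

**Movability.** We call $\theta$ *movable* if $B(\theta,\Delta/2)$ contains $4m$ points whose secrets are pairwise more than $4\tau$ apart.

This says that the budget $\Delta$ is large enough to hide the secret. For example, consider a linear secret with dual norm $\|g\|_*$. By [1, Theorem 1], privacy $T$ requires $\Delta\ge(m-1)\tau/\|g\|_*$. Once $\Delta\ge16m\tau/\|g\|_*$, every point at distance at least $\Delta/2$ from the boundary of $\Theta$ is movable.

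## IV. General Equivalence with Differential Privacy

**Theorem 1 (Boosting prior-free privacy).** *Let $M$ be $(\Delta,T,\eta)$-prior-free with distortion $D$, and let $W$ be a nonempty set of movable points. There is a mechanism $M'$ with inputs in $W$ and distortion at most $D+\Delta$ such that*
$$H\big(M'(x),M'(x')\big)\le \frac{2L}{\Delta}\,d(x,x')\qquad\text{for all }x,x'\in W. \tag{1}$$

The conclusion does not mention the secret, and it covers pairs of inputs whose secrets are equal.

The proof uses the hypothesis only for uniform priors on $m$ points that lie in one $\Delta$-ball and have secrets pairwise more than $2\tau$ apart. It therefore also applies, with $\eta=\frac12$, whenever the normalized metric proposed in [1], or the leakage of [2], is at most $\ln(m/2)$.

*Proof.* We represent output distributions by their square roots in a Hilbert space. The privacy hypothesis will show that the vectors belonging to any one ball share a common direction. The new mechanism is the normalized square of the shortest vector that correlates well with all nearby vectors.

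Choose a countable dense set $W_0\subseteq W$. For each $\theta\in W_0$, fix points $\theta^1,\dots,\theta^{4m}$ witnessing its movability. Let $\mu$ be a probability measure dominating the countably many measures $M(\theta^j)$. In $L^2(\mu)$, define
$$u_\theta=\frac1{4m}\sum_{j=1}^{4m}\sqrt{\frac{dM(\theta^j)}{d\mu}} .$$
Then $u_\theta\ge0$, $\|u_\theta\|\le1$, and $u_\theta$ vanishes outside $B(\theta,D+\Delta/2)$. For $x\in W$, put
$$N_x=W_0\cap B(x,\Delta/2),\qquad \beta=\sqrt{\eta/(4m)}.$$

*Step 1: every convex combination of $\{u_\theta:\theta\in N_x\}$ has norm at least $\beta$.*

Let $\nu$ be a finitely supported distribution on $N_x$. Draw $X_1,\dots,X_{2m}$ independently, each by choosing $\theta\sim\nu$ and then a uniformly random $\theta^j$. All these points lie in $B(x,\Delta)$. Write $f_i=dM(X_i)/d\mu$. By independence,
$$\mathbb E\int\sqrt{f_if_j}\,d\mu=\Big\|\sum_\theta\nu(\theta)u_\theta\Big\|^2\qquad(i\ne j). \tag{2}$$

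Say that two draws collide if their secrets are within $2\tau$. Any fixed value is within $2\tau$ of at most one of $g(\theta^1),\dots,g(\theta^{4m})$. So a pair collides with probability at most $1/(4m)$, and the expected number of colliding pairs is less than $m/2$. With probability at least $\frac12$, there are at most $m$ colliding pairs. On that event, deleting one index from each leaves at least $m$ indices with no collisions. Let $I$ consist of $m$ of them.

Let $\pi$ be uniform on $\{X_i:i\in I\}$. No guess is correct for two of these points. The mechanism that maps $B(x,\Delta)$ to $x$ and fixes all other points therefore shows that $\Pi^*(\pi,\Delta)\le1/m\le T$. Hence $\Pi(M,\pi)\le1-\eta$.

The maximum-likelihood attacker succeeds with probability $\frac1m\int\max_{i\in I}f_i\,d\mu$. It follows that
$$m\eta\le\int\Big(\sum_{i\in I}f_i-\max_{i\in I}f_i\Big)d\mu\le\sum_{1\le i<j\le2m}\int\sqrt{f_if_j}\,d\mu .$$
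This holds with probability at least $\frac12$. Taking expectations and using (2),
$$\frac{m\eta}2\le m(2m-1)\Big\|\sum_\theta\nu(\theta)u_\theta\Big\|^2 ,$$
which proves the claim.

Let $c_x$ be the point of least norm in the closed convex hull of $\{u_\theta:\theta\in N_x\}$. Then $\|c_x\|\ge\beta$, and $\langle c_x,u_\theta\rangle\ge\|c_x\|^2$ for $\theta\in N_x$. So $e_x=c_x/\|c_x\|$ is a nonnegative unit vector with
$$\langle e_x,u_\theta\rangle\ge\beta\qquad(\theta\in N_x). \tag{3}$$

*Step 2: the mechanism.*

Put $\lambda=L/\Delta$, so that $e^{-\lambda\Delta/2}=\beta/2$. Define the closed convex set
$$A_x=\Big\{w\in L^2(\mu):\ w\ge0,\ \ \langle w,u_\theta\rangle\ge e^{-\lambda d(x,\theta)}-\tfrac\beta2\ \text{ for all }\theta\in W_0\Big\}.$$
The constraints with $\theta\notin N_x$ already follow from $w\ge0$. By (3), $e_x/\beta\in A_x$. Let $w_x$ be the unique point of least norm in $A_x$.

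Letting $\theta\to x$ in the constraints gives $\|w_x\|\ge1-\beta/2\ge\frac12$. Setting $w_x$ to zero outside $B(x,D+\Delta)$ keeps it in $A_x$, so by minimality it already vanishes there. Thus
$$M'(x)=\frac{w_x^2}{\|w_x\|^2}\,\mu$$
is a probability measure concentrated on $B(x,D+\Delta)$.

*Step 3: stability.*

Take $x,x'\in W$. By symmetry, assume $\|w_x\|\ge\|w_{x'}\|$. Put $a=e^{\lambda d(x,x')}$ and
$$z=a\,w_{x'}+\tfrac{a-1}2\,e_x\ \ge 0 .$$
For $\theta\in N_x$, the triangle inequality and (3) give
$$\langle z,u_\theta\rangle\ge a\Big(a^{-1}e^{-\lambda d(x,\theta)}-\tfrac\beta2\Big)+(a-1)\tfrac\beta2=e^{-\lambda d(x,\theta)}-\tfrac\beta2 .$$
So $z\in A_x$. Since $w_x$ has least norm in this convex set,
$$\|w_x\|^2\le\langle w_x,z\rangle\le a\langle w_x,w_{x'}\rangle+\tfrac{a-1}2\|w_x\| .$$
Divide by $\|w_x\|\|w_{x'}\|$ and use $\|w_x\|\ge\|w_{x'}\|\ge\frac12$. Writing $H=H(M'(x),M'(x'))$, we get
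$$1\le a(1-H)+(a-1).$$
Hence $H\le2(1-1/a)\le2\lambda d(x,x')$, which is (1). In particular, $x\mapsto M'(x)$ is continuous in total variation, so it is a Markov kernel. ∎

The reverse implication is simpler.

**Proposition 1.** *Let $\psi$ be continuous, concave and nondecreasing. Suppose that $M(x)(S)\le\psi(M(x')(S))$ for all events $S$ whenever $d(x,x')\le r$. Then, for every secret, tolerance and prior,*
$$\Pi(M,\pi)\le\psi\big(\Pi^*(\pi,r)\big).$$
*The outputs of $M$ may lie in any measurable space.*

*Proof.* Fix an attacker against $M$, which we may take to be deterministic. Let $S_\theta$ be the set of outputs on which its guess is correct for $\theta$. Let $O$ be any mechanism of distortion at most $r$, and draw $\theta\sim\pi$ and $X\sim O(\theta)$.

Running $M$ on $X$ and then applying the attacker is an attack on $O$. So $\mathbb E\,M(X)(S_\theta)\le\Pi(O,\pi)$. By Jensen's inequality,
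$$\mathbb E\,M(\theta)(S_\theta)\le\mathbb E\,\psi\big(M(X)(S_\theta)\big)\le\psi\big(\Pi(O,\pi)\big).$$
Optimize over the attacker and over $O$. ∎

For $a$-Hellinger DP, the triangle inequality in $L^2$ shows that we may take
$$\psi(t)=(\sqrt t+\sqrt{2a})^2\le e^\varepsilon t+\frac{2a}{1-e^{-\varepsilon}}\qquad(\varepsilon>0). \tag{4}$$
Let $D_H(r)$ be the infimum of the distortions of mechanisms that are $\frac1{50}$-Hellinger DP at radius $r$.

**Corollary 1 (Equivalence).** *Suppose that every point of $\Theta$ is movable.*

1. *For $T\le\frac14$ and $L=\ln(32m)$,*
$$D_H\Big(\frac{\Delta}{100L}\Big)-\Delta\ \le\ D^*(\Delta,T)\ \le\ D_H(\Delta).$$

2. *Let $M'$ be given by Theorem 1 with $W=\Theta$. For every secret, tolerance, prior and $r>0$, any $n$ independent releases satisfy*
$$\sqrt{\Pi(M'^{\otimes n},\pi)}\le\sqrt{\Pi^*(\pi,r)}+2\sqrt{nLr/\Delta}.$$

*Proof.* The lower bound in part 1 is (1). The upper bound follows from Proposition 1 and (4), since $(\frac12+\frac15)^2<\frac12$. For part 2, apply Proposition 1 and (4) with $a=2nLr/\Delta$. ∎

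By (4), $M'$ is also $(1,\delta)$-DP at every radius $r$, with $\delta=O(Lr/\Delta)$. We show in §VI-B that the factor $\ln(1/T)$ in $L$ is necessary. In general metric spaces, the linear dependence of $\delta$ on $r$ is necessary too.

**Proposition 2.** *Let $\varepsilon>0$ and $K\ge1$, and let $n\ge16$ be an integer. There is a countable metric space with a secret such that:*

- *every point is movable, and a $(\frac14,\frac14,\frac12)$-prior-free mechanism of distortion at most $1$ exists;*
- *every mechanism of distortion at most $K$ that is $(\varepsilon,\delta)$-DP at radius $1/n$ has $\delta\ge1/(24Kn)$.*

The proof is in Appendix E.

## V. Data Release Mechanisms

Linear structure removes the obstruction of Proposition 2. We work in a high-precision regime, where $\Delta$ is small relative to the parameter space.

**Assumption 1.** $\Theta\subseteq\mathbb R^q$ is closed and convex, $d$ is induced by a norm $\|\cdot\|$, and $\Theta$ contains a norm ball of radius $qΔ$ consisting of movable points.

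An *additive-noise mechanism* adds independent noise to $\theta$ and returns a nearest point of $\Theta$. The projection at most doubles the error and preserves DP. Throughout this section and its proofs,
$$r=\Delta/(36L).$$

### A. Additive Noise in Any Norm

**Theorem 2.** *Under Assumption 1, suppose that a $(\Delta,T,\eta)$-prior-free mechanism of distortion $D$ exists. Then for all $\varepsilon,\delta\in(0,1)$, some additive-noise mechanism is $(\varepsilon,\delta)$-DP at radius $r$ and has distortion at most*
$$C\varepsilon^{-2}\ln(2/\delta)\,(D+\Delta).$$

The proof is in Appendix A.

### B. Gaussian Noise for Wasserstein-1 Distortion

On the line, Wasserstein-1 distance is the $L_1$ distance between distribution functions, and also between quantile functions. We call a family *linear* if either of these is affine in $\theta$. The metric is then a norm of the form
$$\|v\|=\int|\langle v,\phi(t)\rangle|\,dt. \tag{5}$$
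Examples are histograms, mixtures with fixed components, and location–scale families. The last class includes the Gaussian, uniform and shifted exponential families of [1].

Define
$$\Gamma=\inf\big\{\mathbb E\|G\|:\ G\sim N(0,\Sigma),\ \Sigma\succ0,\ v^\top\Sigma^{-1}v\le\|v\|^2\text{ for all }v\big\}. \tag{6}$$
This is the least expected size of Gaussian noise that masks every unit shift. It does not depend on the secret.

**Theorem 3.** *Under Assumption 1 and (5), every $(\Delta,T,\eta)$-prior-free mechanism has distortion $D\ge c\Gamma r-\Delta$. Moreover, for $T\le1/32$,*
$$\frac{c\,\Gamma\Delta}{\ln(1/T)}-\Delta\ \le\ D^*(\Delta,T)\ \le\ \frac{C\,\Gamma\Delta}{\sqrt{\ln(1/T)}} .$$
*The upper bound is achieved by truncated Gaussian noise.*

The proof is in Appendix B. Thus any prior-free mechanism of distortion $D$ can be replaced by Gaussian noise of expected norm $O(D+\Delta)$. Under that noise, inputs within distance $r$ are at least as hard to distinguish as $N(0,1)$ and $N(1,1)$.

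### C. Deterministic Mechanisms

Quantization is nearly optimal for the priors studied in [1]. Without a prior, no choice of bins works in high dimension.

**Theorem 4.** *Let $\Theta\subseteq\mathbb R^q$ carry a norm, with $q\ge m-1$. Let $g$ be a nonzero linear functional with $\Delta>2m\tau/\|g\|_*$. Let $M$ be deterministic with distortion $D$, and suppose that $\Theta$ contains a norm ball of radius $2m^2(D+\Delta)$. Then some prior $\pi$ satisfies*
$$\Pi^*(\pi,\Delta)\le T\qquad\text{and}\qquad\Pi(M,\pi)=1.$$

When $\Theta=\mathbb R^q$, this rules out every deterministic mechanism of finite distortion. The proof is in Appendix C.

## VI. Case Studies

Table I summarizes the price of an unknown prior. By definition, a data holder who knows the prior needs only distortion $\Delta$ on the priors in question.

**Table I.** Order of $D^*+\Delta$ for fixed $T\le1/32$ and small $\Delta$, with a tolerance small enough for movability.

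| Family | Order of $D^*+\Delta$ | Mechanism |
|---|---|---|
| Location–scale | $\Delta$ | Gaussian |
| Histograms on $\{0,\dots,q\}$ | $q\Delta$ | Gaussian |
| Any linear family | $\Gamma\Delta$ | Gaussian |
| All distributions on $[0,1]^p$ | $\Delta^{1/(p+1)}$ | Exponential |

### A. Linear Families

Every $q$-parameter linear family satisfies
$$c\sqrt q\le\Gamma\le q.$$
For the lower bound, any $G$ feasible in (6) has $\|G\|^2\ge G^\top\Sigma^{-1}G$, and the right side is chi-squared with $q$ degrees of freedom. For the upper bound, John's theorem gives a Euclidean norm with $|v|\le\|v\|\le\sqrt q\,|v|$. Take its standard Gaussian.

For histograms on $\{0,\dots,q\}$, use the values of the distribution function as parameters. The norm is then $\ell_1$. Feasibility forces $\Sigma_{ii}\ge1/(\Sigma^{-1})_{ii}\ge1$, and $\Sigma=I$ is feasible. Hence $\Gamma=\sqrt{2/\pi}\,q$.

### B. Arbitrary Distributions with Secret = Mean

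Let $\Theta$ consist of all distributions on $[0,1]^p$, with the Wasserstein-1 distance induced by the sup norm. Let the secret be the mean of the first coordinate.

**Theorem 5.** *There are constants $c_p,C_p>0$ with the following property. If $T\le\frac18$, $\tau<\Delta/(64m)$ and $\Delta^p\ln(1/T)\le c_p$, then*
$$c_p\Big(\frac{\Delta}{\ln(1/T)}\Big)^{\frac1{p+1}}\le D^*(\Delta,T)\le C_p\Big(\frac{\Delta}{\ln(1/T)}\Big)^{\frac1{p+1}}.$$

The proof is in Appendix D. For a single numerical column and fixed $T$, an unknown prior raises the distortion from $\Delta$ to order $\sqrt\Delta$.

The lower bound depends on $T$ only through the factor $L$ in (1). Since the upper bound matches it, $L$ cannot be replaced by $o(\ln(1/T))$ in Theorem 1.

## VII. Discussion and Future Work

**Restricted priors.** Our results show that any substantial saving from protecting a single statistic must come from assumptions about the prior. It remains to characterize the classes of priors that permit such savings.

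**Dependence on the privacy level.** The bounds in Theorem 3 differ by a factor $\sqrt{\ln(1/T)}$. We have not determined the exact dependence on $T$ for each family.

**Computation.** Theorem 1 is an existence result. Its convex program can be infinite-dimensional, and we make no claim of efficiency.

## References

[1] Z. Lin, S. Wang, V. Sekar, G. Fanti. Summary statistic privacy in data sharing. arXiv:2303.02014.

[2] S. Wang, Z. Lin, G. Fanti. Statistic maximal leakage. arXiv:2411.18531.

[3] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[4] K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS, 2013.

[5] F. Deng, A. Vidyashankar. Private minimum Hellinger distance estimation via Hellinger distance differential privacy. arXiv:2501.14974.

[6] M. Boedihardjo, T. Strohmer, R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329.

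[7] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

[8] B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. arXiv:2201.04845.

[9] J. Margaryan, N. Gupta. Ball differential privacy: How to mitigate data reconstruction with less noise. arXiv:2607.04209.

[10] C. Dwork, M. Naor. On the difficulties of disclosure prevention in statistical databases or the case for differential privacy. J. Privacy and Confidentiality, 2010.

[11] D. Kifer, A. Machanavajjhala. No free lunch in data privacy. SIGMOD, 2011.

[12] J. Conroy, A. Filtser. How to protect yourself from threatening skeletons: Optimal padded decompositions for minor-free graphs. arXiv:2504.00278.

[13] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[14] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC, 2012.

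[15] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT, 2006.

[16] S. Bobkov, G. Chistyakov, F. Götze. Fisher information and the central limit theorem. Probab. Theory Related Fields, 2014.

[17] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. Geometry of rounding. arXiv:2211.02694.

[18] F. E. Su. Rental harmony: Sperner's lemma in fair division. Amer. Math. Monthly, 1999.

[19] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[20] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[21] N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT, 2024.

## Appendix A: Proof of Theorem 2

We first make the noise independent of the input. Averaging over inputs for this purpose is a known device [14].

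**Lemma 1.** *Under the hypotheses of Theorem 2, there is a random vector $Z$ with $\|Z\|\le D+\Delta$ and*
$$\mathrm{TV}(Z,Z+v)\le\tfrac12\sqrt{\|v\|/r}\qquad\text{for all }v\in\mathbb R^q. \tag{7}$$

*Proof.* Let $W$ be the ball in Assumption 1, and let $M'$ be given by Theorem 1. Draw $U$ uniformly from $W$, run $M'$ on $U$, and let $Z$ be the output minus $U$.

We may assume $\|v\|\le\Delta$, since otherwise (7) is trivial. Let $K_x$ be the law of $M'(x)-x$. The law of $Z$ is the average of $K_x$ over $W$. The law of $Z+v$ is the average of the laws of $M'(x)-(x-v)$.

If both $x$ and $x-v$ lie in $W$, then by (1) the law of $M'(x)-(x-v)$ is within total variation $2\sqrt{L\|v\|/\Delta}$ of $K_{x-v}$. The fraction of such $x$ is at least
$$\big(1-\|v\|/(q\Delta)\big)^q\ge1-\|v\|/\Delta.$$
Since translation preserves volume,
$$\mathrm{TV}(Z,Z+v)\le\frac{\|v\|}\Delta+2\sqrt{\frac{L\|v\|}\Delta}\le3\sqrt{\frac{L\|v\|}\Delta}=\frac12\sqrt{\frac{\|v\|}r}.\qquad∎$$

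*Proof of Theorem 2.* Use as noise the sum $Y$ of $n=\lceil C\varepsilon^{-2}\ln(2/\delta)\rceil$ independent copies of $Z$. The distortion bound is immediate. For privacy, we extract fair coins from the summands, as in Mineka's coupling, and then use binomial noise as in [15].

Fix $v$ with $\|v\|\le r$. By (7), the laws of $Z$ and $Z-v$ dominate a common measure $\nu$ of mass $\frac12$. The law of $Z$ therefore dominates both $\nu$ and its translate by $v$, and hence their average. So $Z$ can be generated as a mixture which, with probability $\frac12$, returns $V+bv$, where $V\sim2\nu$ and $b$ is an independent fair bit.

Generate every summand this way, and condition on everything except the bits. Then $Y$ is a constant plus $Bv$, where $B\sim\mathrm{Bin}(N,\frac12)$ and $N$ is the number of bits used. By Hoeffding's inequality, $N\ge n/4$ except with probability $e^{-n/8}$.

Given $N\ge n/4$, the ratio
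$$\frac{\Pr(B+1=j)}{\Pr(B=j)}=\frac j{N-j+1}$$
lies in $[e^{-\varepsilon},e^\varepsilon]$ whenever $|j-N/2|\le\varepsilon N/8+1$, provided $C$ is large. Each of $B$ and $B+1$ leaves this range with probability at most $2e^{-\varepsilon^2N/32}$. Averaging over the conditioning shows that $Y$ and $Y+v$ satisfy the DP inequality with additive term
$$e^{-n/8}+2e^{-\varepsilon^2n/128}\le\delta.\qquad∎$$

## Appendix B: Proof of Theorem 3

### 1) Lower bound

We show that a sum of twelve copies of $Z$ has bounded Fisher information, and we use the inverse Fisher matrix as a Gaussian covariance. The idea that three convolutions turn bounded variation into finite Fisher information is from [16]. We give a direct argument.

Add independent smooth noise of norm at most $\Delta$ to the vector of Lemma 1. The result still satisfies (7), and it has a smooth, compactly supported density $f$. Let $f_k$ be the $k$-fold convolution of $f$.

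*Step 1: a derivative bound.* Fix $v$ with $\|v\|=r$. For $t>0$, write $\nabla_tF=F(\cdot+tv)-F$. By (7), $\|\nabla_tf\|_1\le\sqrt t$.

Iterating the identity $\nabla_t=\frac12\nabla_{2t}-\frac12\nabla_t^2$ gives Marchaud's inequality,
$$\|\nabla_tF\|_1\le\sum_{j\ge0}2^{-j-1}\|\nabla^2_{2^jt}F\|_1. \tag{8}$$
Also, $\nabla_t^2(F*F)=\nabla_tF*\nabla_tF$. Therefore
$$\|\nabla_t^2f_2\|_1\le\min(4,t)\le Ct^{3/4},$$
and (8) gives $\|\nabla_tf_2\|_1\le Ct^{3/4}$. In turn,
$$\|\nabla_t^2f_4\|_1\le\min(4,Ct^{3/2}).$$
Splitting the sum in (8) at $2^jt=1$ gives $\|\nabla_tf_4\|_1\le Ct$. Letting $t\to0$, we obtain $\|\partial_vf_4\|_1\le C$.

*Step 2: Fisher information.* Let $F=f_{12}=f_4*f_4*f_4$. Placing one derivative on each of two or three factors gives $\|\partial_v^2F\|_1\le C$ and $\|\partial_v^3F\|_1\le C$. Put
$$K(z)=F(z)+|\partial_v^2F(z)|+\int_{-1}^1|\partial_v^3F(z+sv)|\,ds .$$
Then $\int K\le C$, and $|\partial_v^2F(z+sv)|\le K(z)$ for $|s|\le1$. By Taylor's theorem,
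$$0\le F(z+sv)\le F(z)+s\,\partial_vF(z)+\tfrac12s^2K(z)\qquad(|s|\le1).$$
Where $F(z)>0$, the choices $s=\pm\sqrt{F(z)/K(z)}$ give $(\partial_vF)^2/F\le\frac94K$.

Define the Fisher matrix $J$ by $w^\top Jw=\int_{F>0}(\partial_wF)^2/F$. Since $v$ was an arbitrary vector of norm $r$, there is a universal $C_0$ with
$$w^\top Jw\le C_0^2\|w\|^2/r^2\qquad\text{for all }w. \tag{9}$$
The gradient of $F$ vanishes wherever $F$ does, and a compactly supported density cannot be constant along a direction. So $J$ is positive definite.

*Step 3: comparison with a Gaussian.* Let $Y$ have density $F$, so that $\|Y\|\le24(D+\Delta)$. Let $G_0\sim N(0,J^{-1})$.

For $\phi\ne0$, put $\sigma=(\phi^\top J^{-1}\phi)^{1/2}$ and $w=J^{-1}\phi/\sigma$. Then $w^\top Jw=1$ and $\langle w,\phi\rangle=\sigma$. By Cauchy–Schwarz,
$$\mathrm{TV}(Y,Y+w)\le\tfrac12\|\partial_wF\|_1\le\tfrac12 .$$
Let $\alpha=\Pr(|\langle Y,\phi\rangle|\ge\sigma/2)$. The slab $\{z:|\langle z,\phi\rangle|<\sigma/2\}$ has probability $1-\alpha$ under $Y$, and at most $\alpha$ under $Y+w$. Hence $\alpha\ge\frac14$, and
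$$\mathbb E|\langle G_0,\phi\rangle|\le\sigma\le8\,\mathbb E|\langle Y,\phi\rangle| .$$
Integrating over $\phi=\phi(t)$ and using (5) gives $\mathbb E\|G_0\|\le192(D+\Delta)$.

By (9), $(C_0/r)G_0$ is feasible in (6). Therefore $\Gamma\le192C_0(D+\Delta)/r$. For $\eta=\frac12$ and $T\le1/32$ we have $L\le C\ln(1/T)$, which gives the stated bound on $D^*$.

### 2) Upper bound

Choose a feasible $G$ with $\mathbb E\|G\|\le2\Gamma$. Put $\kappa^2=\ln(1/(16T))$, so that $\kappa^2\ge\frac15\ln(1/T)$. Use the noise $(\Delta/\kappa)G$.

For inputs within distance $\Delta$, the likelihood ratio of the two Gaussians has second moment at most $e^{\kappa^2}$. By Cauchy–Schwarz, Proposition 1 applies with $\psi(t)=\sqrt{e^{\kappa^2}t}$. Thus $\Pi^*(\pi,\Delta)\le T$ implies that the attacker succeeds with probability at most $\frac14$.

Now replace the noise by zero whenever $\|G\|>8\Gamma$. By Markov's inequality, this raises the success probability by at most $\frac14$. The distortion is then at most $16\Gamma\Delta/\kappa$. ∎

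## Appendix C: Proof of Theorem 4

Sperner's lemma is a known obstruction to deterministic rounding [17]. We need the distinct outputs to come from distinct secrets, and we arrange this with the ownership labeling described in [18].

Translate so that the given ball is centered at $0$. Choose $u$ with $\|u\|=\Delta/m$ and $g(u)>2\tau$. By Auerbach's lemma, there is a basis $e_1,\dots,e_q$ of unit vectors whose coordinate functionals $e_i^*$ have norm one.

Put $R=m^2(D+\Delta)$, and consider the simplex with vertices $0,Re_1,\dots,Re_{m-1}$. Its barycentric coordinates extend to $\mathbb R^q$ as
$$b_i=e_i^*/R\quad(1\le i<m),\qquad b_0=1-\sum_{i=1}^{m-1}b_i .$$
Each of these functions is $(m-1)/R$-Lipschitz.

Take a fine iterated barycentric subdivision. Each vertex is the barycenter of a face of the preceding subdivision. Call the dimension of that face the *owner* of the vertex. Every full-dimensional cell has one vertex of each owner $0,\dots,m-1$.

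For a vertex $x$ with owner $j$, let $y=M(x+ju)$. Label $x$ with the smallest index $i$ that maximizes $b_i(y)$. Then $b_i(y)\ge1/m$ and $\|y-x\|\le D+\Delta$, so
$$b_i(x)\ge\frac1m-\frac{m-1}{m^2}>0 .$$
This is a Sperner labeling, so some cell carries all $m$ labels. Call its vertices $x_0,\dots,x_{m-1}$, indexed by owner.

The inputs $x_j+ju$ have distinct outputs, because a label is determined by the output. If the subdivision is fine enough, these inputs lie in $B(x_0,\Delta)$ and their secrets are pairwise more than $2\tau$ apart. Under the uniform prior on them, releasing $x_0$ limits the attacker to success probability $1/m$, while $M$ reveals the input. ∎

## Appendix D: Proof of Theorem 5

We take $c_p$ small enough that $\Delta\le\frac14$.

### 1) Lower bound

Every $\theta$ is movable. Indeed, choose a corner of the cube whose first coordinate is at least $\frac12$ away from $g(\theta)$. Mix $\theta$ with the point mass at that corner, using weights $j\Delta/(8m)$ for $0\le j<4m$. These mixtures lie in $B(\theta,\Delta/2)$, and their secrets are at least $\Delta/(16m)>4\tau$ apart.

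Given a $(\Delta,T,\frac12)$-prior-free mechanism of distortion $D$, let $M'$ be given by Theorem 1. We apply Assouad's method with
$$n=\lceil(8L/\Delta)^{1/(p+1)}\rceil .$$
For $k\in\{0,\dots,n-1\}^p$ and $b\in\{0,1\}$, put $z_{k,b}=k/n+be_1/(2n)$, where $e_1$ is the first coordinate vector. These points are pairwise at least $1/(2n)$ apart.

For a bit vector $\omega=(\omega_k)$, let $\theta_\omega$ be uniform on the points $z_{k,\omega_k}$. Then
$$d(\theta_\omega,\theta_{\omega'})=s\cdot\#\{k:\omega_k\ne\omega'_k\},\qquad s=\frac1{2n^{p+1}}\le\frac{\Delta}{16L}.$$
By (1), changing one bit changes the output law of $M'$ by at most $\frac18$ in $H$, and so by at most $\frac12$ in total variation. For uniformly random $\omega$, any decoder therefore errs on each bit with probability at least $\frac14$.

Decode the output to a nearest $\theta_{\hat\omega}$. Then $d(\theta_\omega,\theta_{\hat\omega})\le2(D+\Delta)$. Taking expectations gives $sn^p/4\le2(D+\Delta)$, that is,
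$$D+\Delta\ge\frac1{16n}.$$
Since $L\le C\ln(1/T)$, the hypothesis on $\Delta^p\ln(1/T)$ ensures $\Delta\le1/(32n)$. Hence $D\ge1/(32n)$, which is the claimed bound.

### 2) Upper bound

Put
$$a=\frac{\ln(1/(4T))}{2\Delta}\ge1,\qquad n=\lceil a^{1/(p+1)}\rceil,\qquad N=n^p.$$
Let $\mathcal N$ consist of the distributions on the centers of the $N$ grid cells of side $1/n$ whose masses are multiples of $1/N$. Then $|\mathcal N|=\binom{2N-1}{N}\le4^N$.

Every $\theta$ is within $2/n$ of $\mathcal N$. To see this, first move its mass to the cell centers, at cost at most $1/(2n)$. Order the centers along a path with steps of length $1/n$, and round the cumulative masses down to multiples of $1/N$. Less than $1/N$ of mass crosses each step, so this costs at most $1/n$.

Use the exponential mechanism [19], which outputs $y\in\mathcal N$ with probability proportional to $e^{-a\,d(\theta,y)}$. For inputs within distance $\Delta$, the output probabilities differ by a factor of at most $e^{2a\Delta}=1/(4T)$. By Proposition 1, $\Pi^*(\pi,\Delta)\le T$ implies success probability at most $\frac14$.

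The output is farther than
$$\frac2n+\frac{(N+1)\ln4}{a}\le C_p\,a^{-1/(p+1)}$$
from $\theta$ with probability at most $4^N\cdot4^{-(N+1)}=\frac14$. On that event, output $\theta$ instead. The resulting mechanism is $(\Delta,T,\frac12)$-prior-free. Since $\ln(1/(4T))\ge\frac13\ln(1/T)$, it has the required distortion. ∎

## Appendix E: Proof of Proposition 2

We use a fingerprinting argument [20], in a setting similar to private clustering [21].

*The space.* Let $N$ be large. Let $\Theta$ consist of the tuples $x=(x_1,\dots,x_n)$ of points of $\mathbb Z^N$ with $\|x_i-x_k\|_\infty\le1$ for all $i,k$. Join two tuples by an edge of length $1/n$ if they differ in one entry, and let $d$ be the path metric. The secret is $x$ itself, with $\tau=0$.

Every tuple has at least $n\ge16$ neighbors, so it is movable. The mechanism that outputs $(x_I,\dots,x_I)$ for a uniformly random index $I$ has distortion at most $1$. It is $(0,\frac14)$-DP at radius $\frac14$, so it is $(\frac14,\frac14,\frac12)$-prior-free by Proposition 1.

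*Accuracy forces correlation.* Take any mechanism of distortion at most $K$, and let $y\in\mathbb R^N$ be the average of its output tuple. Crossing an edge moves the average by at most $2/n$ in the sup norm. So $y$ is within $2K$ of the average of the input.

Let $A=\lceil8K\rceil$, and draw $\mu$ uniformly from $[0,A]^N$. Given $\mu$, let the entries $x_{ij}$ be independent unbiased roundings of $\mu_j$ to an adjacent integer. Then $x\in\Theta$ and $|y_j-\mu_j|\le2K+1$.

Let $\sigma_j^2$ be the variance of the rounding of $\mu_j$, and put $s_{ij}=(x_{ij}-\mu_j)/\sigma_j^2$. Given $\mu$, these scores are independent, with mean $0$, variance $\sigma_j^{-2}$ and mean absolute value $2$.

The function $\mathbb E[y_j\mid\mu]$ is continuous and piecewise polynomial in $\mu_j$. Away from the integers,
$$\frac{\partial}{\partial\mu_j}\mathbb E[y_j\mid\mu]=\sum_{i=1}^n\mathbb E[(y_j-\mu_j)s_{ij}\mid\mu].$$
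The left side has average at least $(A-4K)/A\ge\frac12$ over $\mu_j\in[0,A]$. So for some $i$,
$$V=\frac1N\sum_{j=1}^N(y_j-\mu_j)s_{ij}\qquad\text{satisfies}\qquad\mathbb EV\ge\frac1{2n}.$$

*Privacy limits correlation.* Resample $x_i$ given $\mu$, and rerun the mechanism to get $y'$. Define $V'$ from $y'$ and the original scores. Given $\mu$ and $y'$, the scores $s_{ij}$ are still independent and centered.

Use the variance bound for coordinates with $\sigma_j^2\ge N^{-1/2}$, and the mean absolute value for the others. This gives
$$\mathbb E|V'|\le(2K+1)\Big(N^{-1/4}+2\Pr(\sigma_1^2<N^{-1/2})\Big).$$
The right side does not depend on the mechanism and tends to zero. Fix $N$ so that it is at most $e^{-\varepsilon}/(4n)$.

Both $|V|$ and $|V'|$ are at most $\frac{2K+1}N\sum_j|s_{ij}|$, whose expectation is $2(2K+1)$. The two inputs are within distance $1/n$. Applying $(\varepsilon,\delta)$-DP conditionally on $\mu$ and both inputs,
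$$\frac1{2n}\le\mathbb E|V|\le e^\varepsilon\,\mathbb E|V'|+2(2K+1)\delta\le\frac1{4n}+6K\delta .$$
Hence $\delta\ge1/(24Kn)$. ∎
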